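# A Distributed Optimization Algorithm over Time-Varying Graphs with a Sharp Ratio of Communications to Gradient Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much communication a network needs to converge exactly as fast, per gradient evaluation, as centralized gradient descent. For possibly nonconvex functions with condition ratio $\kappa$ and time-varying directed graphs with spectral gap $\sigma$, we give a randomized algorithm that uses on average $(2+o(1))/((1-\sigma)\sqrt\kappa)$ rounds per gradient evaluation as $\kappa\to\infty$. This improves the result of Van Scoy and Lessard by a factor of order $\sqrt\kappa$. A lower bound for all span algorithms against a resisting oracle shows that the constant $2$ is optimal. For constant schedules, and for i.i.d. schedules on well-connected networks, we obtain the exact threshold for every $\kappa$.

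## 1. Introduction

A network of $n$ agents seeks to solve

$$\operatorname*{minimize}_{x\in\mathbb R^d}\ f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where agent $i$ can evaluate only $\nabla f_i$ and can exchange messages only with its neighbors.

Linearly convergent methods for (1) include EXTRA (Shi et al., 2015), DIGing (Nedić et al., 2017), and SVL (Sundararajan et al., 2020). All of these communicate once per gradient evaluation. Van Scoy and Lessard (2019) treated this ratio as a design parameter. Assuming that each local gradient step contracts by a factor $\rho$, they obtained the centralized rate $\rho$ from $m$ rounds per gradient evaluation whenever

$$\sigma^m\le\sigma_0:=\tfrac12\big(\sqrt{1+\rho}-\sqrt{1-\rho}\big).\tag{2}$$

They call this number of rounds minimal, although their proof shows only that it suffices. We let the number of rounds vary, and use the following terms.

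- An *iteration* is one gradient evaluation per agent, followed by $m_k\ge0$ rounds of communication.
- The sequence $(m_k)$ is the *schedule*, and its average is the *communication ratio*.

**Main contributions.** Let $\kappa:=\frac{1+\rho}{1-\rho}$. We prove the following.

1. A new algorithm attains the rate $\rho$, in mean square and almost surely, with communication ratio at most $(2+O(\kappa^{-1/2}))/((1-\sigma)\sqrt\kappa)$, uniformly in $\sigma$. In comparison, (2) requires $m\ge0.29/(1-\sigma)$.
2. No span algorithm can improve this ratio by more than a factor $1+O(\kappa^{-1/2})$, whatever its memory, message size, or schedule.
3. A constant number $m$ of rounds suffices if and only if $\sigma^m\le\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$. Hence (2) is not tight. When $\sigma\le\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$, our ratio is exactly the smallest among all i.i.d. schedules.
4. No schedule fixed in advance attains the rate $\rho$ with a ratio below one.

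Our algorithm needs no stronger assumptions on the functions or graphs than that of Van Scoy and Lessard, and it also sends one vector per round. It stores one more vector and uses a coin shared by the agents, such as a common random seed. The lower bounds hold in the oracle model of Section 2.3.

The closest algorithm is ProxSkip (Mishchenko et al., 2022), from which we take the idea of skipping communication at random while correcting the local steps. Its decentralized version and the multi-gossip method MG-Skip (Guo et al., 2023) are analyzed for a fixed symmetric gossip matrix. There the ratio can be of order $1/\sqrt{(1-\sigma)\kappa}$. Our lower bound rules this out on directed graphs.

On time-varying graphs, SVL attains the rate $\rho$ at ratio one when $\sigma$ is small enough. On fixed undirected graphs, Tian et al. (2026) show that AugDGM does so exactly when $\sigma\le\frac{\kappa-1}{3\kappa+1}$. For smooth strongly convex functions on time-varying graphs, Kovalev et al. (2021) prove that the optimal number of rounds for accuracy $\varepsilon$ has order $\frac{\sqrt\kappa}{1-\sigma}\log\frac1\varepsilon$. Our algorithm has this order without convexity. Their accelerated method exploits convexity to use fewer gradients than ours.

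Section 2 states the model, Section 3 gives the algorithm and the theorems, and Section 4 evaluates the bounds on examples. Section 5 concludes. The two theorems are proved in the appendices.

**Notation.** Subscripts index agents and superscripts index iterations. Bold letters stack the vectors of all agents, $\mathbf 1$ is the all-ones vector, and $\|\cdot\|$ is the Euclidean norm.

## 2. Problem setup

### 2.1 Objective function

**Assumption 1.** Problem (1) has an optimizer $x^\star$, and there are $\alpha>0$ and $\rho\in(0,1)$ such that, for all $x$ and $i$,

$$\|x-x^\star-\alpha(\nabla f_i(x)-\nabla f_i(x^\star))\|\le\rho\|x-x^\star\|.\tag{3}$$

This allows nonconvex functions. It holds for $\mu$-strongly convex, $L$-smooth functions with $\alpha=\frac2{L+\mu}$ and $\kappa=L/\mu$.

### 2.2 Communication network

A *gossip matrix* $W=(w_{ij})$ has $w_{ij}=0$ unless agent $i$ hears from agent $j$. It is *doubly stochastic* if $W\mathbf 1=W^{\mathsf T}\mathbf 1=\mathbf 1$. Its *spectral gap* is the induced norm of $W-\frac1n\mathbf 1\mathbf 1^{\mathsf T}$.

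**Assumption 2.** There is $\sigma\in(0,1)$ such that the gossip matrix $W$ of every round is doubly stochastic and, conditionally on everything preceding that round,

$$\mathbb E\|(W-\tfrac1n\mathbf 1\mathbf 1^{\mathsf T})q\|^2\le\sigma^2\|q\|^2\quad\text{for all }q\in\mathbb R^n.$$

Any sequence of doubly stochastic matrices with spectral gap at most $\sigma$ qualifies. So do random networks that are disconnected at every round, such as pairwise gossip.

### 2.3 Centralized gradient descent and span algorithms

Under Assumption 1, the iteration $x^{k+1}=x^k-\alpha\nabla f(x^k)$ converges with rate $\rho$. To ask which decentralized methods can match it, we use a span model in the style of Scaman et al. (2017).

At iteration $k$, agent $i$ queries a point $x_i^k$ and receives the *answer* $u_i^k:=x_i^k-\alpha\nabla f_i(x_i^k)$.

**Definition (Span algorithm).** An algorithm is a *span algorithm* if each $x_i^k$ lies in the span of the answers $u_j^l$, $l<k$, for which $j$ can reach $i$ along at most $m_l+\dots+m_{k-1}$ links. In particular, $x_i^0=0$.

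The coefficients and the schedule may be random and may depend on the data and the graph. The algorithm below belongs to this class when started at zero, as do SVL and the algorithm of Van Scoy and Lessard.

Following Nemirovski and Yudin (1983), we let a *resisting oracle* supply the answers. It fixes $x^\star$ and the vectors $\nabla f_i(x^\star)$ before the run. At iteration $k$ it sees the past and the current queries, but not $m_k$. Its answers over the whole run must agree with some smooth functions that have these data and satisfy Assumption 1. Against a deterministic algorithm, such an oracle produces an ordinary fixed problem instance.

## 3. Main Results

Define

$$\lambda:=\sqrt{1-\rho^2}=\frac{2\sqrt\kappa}{\kappa+1},\qquad \tau:=\frac{1-\lambda}{\rho}=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

For $s\in(0,1)$, let $\nu=\nu(s)$ be the positive root of

$$\nu^2-\lambda s\nu-(1-\lambda)=0,\qquad\text{and set}\qquad p(s):=\frac{\lambda}{1-s\nu}=\frac{\lambda^2}{1-\nu^2}.\tag{4}$$

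The quadratic is negative at $s$ and positive at $1$, so $s<\nu<1$. Its value at $\rho$ is $\lambda\rho(\tau-s)$. Therefore $p(s)\le1$ if and only if $s\le\tau$, with equality when $s=\tau$.

---

**Algorithm**

**Parameters:** an integer $m\ge1$ and a number $s\in[\sigma^m,\tau]$. The default is $m=\lceil\log_\sigma\tau\rceil$ and $s=\sigma^m$. Put $\nu=\nu(s)$ and $p=p(s)$.

**Initialization:** $x_i^0$ is arbitrary and $y_i^0=z_i^0=0$.

**For** $k=0,1,2,\dots$, each agent $i$ does the following.

1. Compute $v_i^k=x_i^k-\alpha\nabla f_i(x_i^k)-y_i^k$. *(gradient evaluation)*
2. Toss the shared coin, which shows heads with probability $p$ independently of the past.
3. On tails, set $(x_i^{k+1},y_i^{k+1},z_i^{k+1})=(v_i^k,y_i^k,z_i^k)$.
4. On heads, set $q_{i,0}=\lambda v_i^k+(1-\lambda)z_i^k$ and compute $q_{i,\ell}=\sum_jw_{ij}^{k\ell}q_{j,\ell-1}$ for $\ell=1,\dots,m$. *(communication)*

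   With $\delta_i=\dfrac{q_{i,0}-q_{i,m}}{p(1-s^2)}$, update
   $$x_i^{k+1}=v_i^k-\delta_i,\qquad y_i^{k+1}=y_i^k+\lambda\delta_i,\qquad z_i^{k+1}=\nu^2z_i^k+(1-\nu^2)v_i^k-\lambda\delta_i.$$

---

The communication ratio is $mp$. The state $y_i$ estimates $-\alpha\nabla f_i(x^\star)$, and the state $z_i$ remembers the disagreement that earlier rounds failed to remove. With exact averaging and $s=0$, the $z_i$ all agree and the method becomes ProxSkip with probability $\lambda$. The choice $s=\tau$ gives $p=1$ and a deterministic method.

Our first theorem, proved in Appendix A, shows that the skipped rounds cost nothing in the rate.

**Theorem 1 (Main result).** *Let Assumptions 1 and 2 hold, and put*
$$V^0:=\sum_{i=1}^n\Big(\|x_i^0-x^\star\|^2+\frac{\alpha^2}{\lambda^2}\|\nabla f_i(x^\star)\|^2\Big).$$
*Then the iterates of the algorithm satisfy*
$$\mathbb E\sum_{i=1}^n\|x_i^k-x^\star\|^2\le\rho^{2k}V^0\quad\text{for all }k\ge0,$$
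*and almost surely $\|x_i^k-x^\star\|=O(\rho^k)$ for every $i$. Both statements also hold against any resisting oracle.*

The second theorem, proved in Appendix B, shows that less communication forces a strictly worse rate. Let

$$\underline m:=\frac{\log\rho}{\log\nu(\sigma)}.$$

**Theorem 2 (Lower bound).** *Fix $\alpha>0$, $\rho,\sigma\in(0,1)$, and one of the three cases below. There exist a time-invariant nonnegative gossip matrix satisfying Assumption 2, a rate $r>\rho$, and an integer $T$ with the following property. For every multiple $K$ of $T$, there are a dimension $d$ and a resisting oracle, with $\|x^\star\|\le2$ and $\alpha\|\nabla f_i(x^\star)\|\le4$, against which every span algorithm has*

$$\min_i\|x_i^K-x^\star\|\ge\tfrac12r^K\tag{5}$$

*in the following sense.*

- **(a)** *Arbitrary schedules. Given $\bar m<\underline m$, (5) holds on every run with $\sum_{k<K}m_k\le\bar mK$.*
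- **(b)** *I.i.d. schedules. Given $m\ge1$ and a law on the multiples of $m$ with mean less than $m\,p(\sigma^m)$, (5) holds with probability tending to one as $K\to\infty$ if the $m_k$ are i.i.d. with that law.*
- **(c)** *Schedules fixed in advance. Given $\bar m<1$, (5) holds if $\sum_{k<K}m_k\le\bar mK$. Here the oracle may depend on the schedule.*

Part (b) matches Theorem 1 exactly. For each $m$, the probability $p(\sigma^m)$ cannot be lowered. When $\sigma\le\tau$, the case $m=1$ covers all i.i.d. schedules. Taking $m_k\equiv m$ shows that $\sigma^m\le\tau$ is necessary for a constant schedule. For comparison with (2), $\tau^2=\frac{1-\lambda}{1+\lambda}$, whereas $\sigma_0^2=\frac{1-\lambda}2$.

Part (a) matches Theorem 1 asymptotically.

**Corollary 3.** *With the default parameters,*
$$(1-\lambda)^2\frac{\lambda}{1-\sigma}\le\underline m\qquad\text{and}\qquad mp\le\frac1\tau\cdot\frac{\lambda}{1-\sigma}.$$
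*Thus the smallest communication ratio compatible with the rate $\rho$ is $\dfrac{2+O(\kappa^{-1/2})}{(1-\sigma)\sqrt\kappa}$ as $\kappa\to\infty$, uniformly in $\sigma$.*

*Proof.* We have $p\le\lambda/(1-\sigma^m)$ and $1-\sigma^m\ge m(1-\sigma)\sigma^{m-1}\ge m(1-\sigma)\tau$. This gives the second bound.

For the first, let $\nu=\nu(\sigma)$. Since $\log\rho^{-2}\ge\lambda^2$ and $\log\nu^{-2}\le(1-\nu^2)/\nu^2$, (4) gives $\underline m\ge\lambda\nu^2/(1-\sigma\nu)$. Moreover $\nu^2\ge1-\lambda$, and
$$1-\sigma\nu\le(1-\sigma)+(1-\nu^2)=(1-\sigma)+\lambda(1-\sigma\nu).$$
Hence $1-\sigma\nu\le(1-\sigma)/(1-\lambda)$, and the bound follows. ∎

In contrast, (2) implies $1-m(1-\sigma)\le\sigma^m\le1/\sqrt2$, so $m\ge0.29/(1-\sigma)$. The saving is therefore of order $\sqrt\kappa$ for every $\sigma$.

## 4. Application: Networks with Dropped Packets

Van Scoy and Lessard (2019) consider five agents joined by a directed network in which one link drops packets, giving $\sigma\approx0.7853$. The table lists rounds per gradient evaluation for this network and for a poorly connected one. The entries are rounded values of the formulas above, not simulations.

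| $\sigma$ | $\kappa$ | Condition (2) | Ours, $p=1$ | Ours, default | Lower bound $\underline m$ |
|---|---|---|---|---|---|
| 0.7853 | $10^2$ | 2 | 1 | 0.850 | 0.847 |
| 0.7853 | $10^4$ | 2 | 1 | 0.0924 | 0.0922 |
| 0.7853 | $10^6$ | 2 | 1 | 0.00931 | 0.00931 |
| 0.99 | $10^2$ | 46 | 20 | 19.97 | 18.20 |
| 0.99 | $10^4$ | 36 | 2 | 1.99 | 1.98 |
| 0.99 | $10^6$ | 35 | 1 | 0.200 | 0.200 |

All three methods in the table have the same rate per gradient evaluation.

## 5. Conclusion

The centralized rate can be kept on time-varying directed graphs with about $2/((1-\sigma)\sqrt\kappa)$ rounds per gradient evaluation, and this constant is sharp. Two questions remain open. For finite $\kappa$ and unrestricted schedules, we only locate the optimal ratio between $\underline m$ and $mp$. Also, our oracle reacts to past coin tosses, so we have not shown that the constant is sharp for randomized algorithms when the functions are chosen independently of the coins.

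## References

- C. Guille-Escuret, B. Goujaud, A. Ibrahim, and I. Mitliagkas (2022). Gradient descent is optimal under lower restricted secant inequality and upper error bound. *NeurIPS*.
- L. Guo, L. Wang, X. Shi, and J. Cao (2023). A proximal gradient method with probabilistic multi-gossip communications for decentralized composite optimization. arXiv:2312.11861.
- D. Kovalev, E. Gasanov, P. Richtárik, and A. Gasnikov (2021). Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks. arXiv:2106.04469.
- D. Levin and Y. Peres (2017). *Markov Chains and Mixing Times*, 2nd ed. AMS.
- K. Mishchenko, G. Malinovsky, S. Stich, and P. Richtárik (2022). ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally! arXiv:2202.09357.
- A. Nedić, A. Olshevsky, and W. Shi (2017). Achieving geometric convergence for distributed optimization over time-varying graphs. *SIAM J. Optim.* 27(4).
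- A. Nemirovski and D. Yudin (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié (2017). Optimal algorithms for smooth and strongly convex distributed optimization in networks. *ICML*.
- W. Shi, Q. Ling, G. Wu, and W. Yin (2015). EXTRA: An exact first-order algorithm for decentralized consensus optimization. *SIAM J. Optim.* 25(2).
- A. Sundararajan, B. Van Scoy, and L. Lessard (2020). Analysis and design of first-order distributed optimization algorithms over time-varying graphs. arXiv:1907.05448.
- Q. Tian, L. Chai, and J. Xu (2026). Exact worst-case convergence rates of distributed gradient tracking methods. arXiv:2607.23601.
- B. Van Scoy and L. Lessard (2019). A distributed optimization algorithm over time-varying graphs with efficient gradient evaluations. arXiv:1905.11982.

## Appendix A. Proof of Theorem 1

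**Average and disagreement operators.** As in Van Scoy and Lessard (2019), we use the complementary orthogonal projections $\mathsf{avg}:=\frac1n\mathbf 1\mathbf 1^{\mathsf T}\otimes I_d$ and $\mathsf{dis}:=I-\mathsf{avg}$. We drop the index $k$ and mark the next iterate by $+$. Expectations are conditional on everything before the coin toss of iteration $k$.

**Parameters.** Put
$$\beta:=1-\nu^2,\qquad\gamma:=\frac{1-\lambda}{s\nu},\qquad\eta:=\frac1{p(1-s^2)}.$$
From (4) we have $\beta=\lambda(1-s\nu)$ and $\nu/s=\lambda+\gamma$. Hence
$$(1-s\nu)(1+\gamma)=\lambda+\gamma-s\nu=(1-s^2)(\lambda+\gamma).$$
These give

$$p\beta=\lambda^2,\qquad 1+\frac{\gamma\beta}\lambda=\lambda+\gamma,\qquad(1+\gamma)\eta=1+\frac\gamma\lambda,\qquad\nu^2=(1-\lambda)\Big(1+\frac\lambda\gamma\Big).\tag{6}$$

**Error system.** Let $\bar x_i=x_i-x^\star$, $\bar v_i=v_i-x^\star$, $\bar z_i=z_i-x^\star$, and $\bar y_i=y_i+\alpha\nabla f_i(x^\star)$. Define
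$$e_i:=\bar x_i-\alpha(\nabla f_i(x_i)-\nabla f_i(x^\star)).$$
Then $\bar{\mathbf v}=\mathbf e-\bar{\mathbf y}$, and (3) gives $\|\mathbf e\|\le\rho\|\bar{\mathbf x}\|$. This is our only use of (3), so the proof also applies to a resisting oracle.

**Consensus direction.** Double stochasticity gives $\mathsf{avg}\,\boldsymbol\delta=0$. Since $\sum_i\nabla f_i(x^\star)=0$, it follows that $\mathsf{avg}\,\bar{\mathbf y}=0$ at every iteration. Thus

$$\mathsf{avg}\,\bar{\mathbf x}^+=\mathsf{avg}\,\mathbf e.\tag{7}$$

**Disagreement direction.** Define
$$A:=\mathsf{dis}(\bar{\mathbf y}+\bar{\mathbf z}),\qquad Z:=\mathsf{dis}\,\bar{\mathbf z},\qquad G:=\mathsf{dis}(\bar{\mathbf v}-\bar{\mathbf z}),\qquad Q:=Z+\lambda G.$$
Note that $A+G=\mathsf{dis}\,\mathbf e$. On tails, $\mathsf{dis}\,\bar{\mathbf x}^+=Z+G$, while $A$ and $Z$ are unchanged. On heads,
$$\mathsf{dis}\,\bar{\mathbf x}^+=Z+G-\boldsymbol\delta,\qquad Z^+=Z+\beta G-\lambda\boldsymbol\delta,\qquad A^+=A+\beta G,\qquad\boldsymbol\delta=\eta(Q-Q'),$$
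where $Q'$ is the result of applying the $m$ gossip matrices to $Q$. By Assumption 2, $\mathbb E[\|Q'\|^2\mid\text{heads}]\le s^2\|Q\|^2$.

**Lyapunov function.** Let
$$V:=\|\bar{\mathbf x}\|^2+\frac1{\lambda^2}\|A\|^2+\frac\gamma{\lambda^2}\|Z\|^2,$$
whose initial value is $V^0$. Using $p\beta=\lambda^2$ and $A+G=\mathsf{dis}\,\mathbf e$, we find

$$\frac{\mathbb E\|A^+\|^2}{\lambda^2}=\frac{\|A\|^2}{\lambda^2}+2\langle A,G\rangle+\beta\|G\|^2=\frac{\rho^2}{\lambda^2}\|A\|^2+\|\mathsf{dis}\,\mathbf e\|^2-\nu^2\|G\|^2.\tag{8}$$

Next consider $U:=\|\mathsf{dis}\,\bar{\mathbf x}^+\|^2+\frac\gamma{\lambda^2}\|Z^+\|^2$. By (6),
$$(Z+G)+\tfrac\gamma\lambda(Z+\beta G)=(1+\gamma)\eta Q.$$
On heads, the terms of $U$ involving $\boldsymbol\delta$ therefore add up to
$$-2(1+\gamma)\eta\langle\boldsymbol\delta,Q\rangle+(1+\gamma)\|\boldsymbol\delta\|^2=(1+\gamma)\eta^2\big(\|Q'\|^2-\|Q\|^2\big).$$
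Their contribution to $\mathbb EU$ is at most $-(1+\gamma)\eta^2p(1-s^2)\|Q\|^2=-(1+\frac\gamma\lambda)\|Q\|^2$. Using (6) again,

$$\begin{aligned}\mathbb EU&\le\|Z+G\|^2+\frac\gamma{\lambda^2}\|Z\|^2+2\gamma\langle Z,G\rangle+\gamma\beta\|G\|^2-\Big(1+\frac\gamma\lambda\Big)\|Z+\lambda G\|^2\\&=(1-\lambda)\Big(\frac\gamma{\lambda^2}\|Z\|^2+2\langle Z,G\rangle+\|G\|^2\Big)\\&=\rho^2\frac\gamma{\lambda^2}\|Z\|^2+\nu^2\|G\|^2-\frac{1-\lambda}{\lambda\gamma}\|\gamma Z-\lambda G\|^2.\end{aligned}\tag{9}$$

**Bound.** Combining (7), (8), and (9) yields
$$\mathbb EV^+\le\|\mathbf e\|^2+\frac{\rho^2}{\lambda^2}\big(\|A\|^2+\gamma\|Z\|^2\big)\le\rho^2V.$$
So $\rho^{-2k}V^k$ is a nonnegative supermartingale. Its expectation is at most $V^0$, and it is almost surely bounded by the supermartingale convergence theorem. Both claims follow from $\|\bar{\mathbf x}^k\|^2\le V^k$. ∎

## Appendix B. Proof of Theorem 2

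The oracle adds a small decoy to the answers of agents deep in the network. All answers that reach such an agent carry the same decoy, so the agent cannot separate it from information about $x^\star$. When communication is too rare, the resulting error exceeds what the decoy costs the oracle in (3), and the surplus accumulates.

The hypotheses of the theorem are strict inequalities that are continuous in $\sigma$. After decreasing $\sigma$ slightly, we may assume that $\sigma^2$ is rational. In cases (a) and (c), put $m=1$. In all cases write $s=\sigma^m$ and $m_k=m\ell_k$.

**Interpolation.** Write $u_i^\star:=x^\star-\alpha\nabla f_i(x^\star)$. The oracle may choose any vectors $u_i^\star$ with average $x^\star$, provided that its answers satisfy

$$\|u_i^k-u_i^\star\|<\rho\|x_i^k-x^\star\|\tag{10}$$

and that a repeated query receives the earlier answer. Guille-Escuret et al. (2022) use an interpolation argument of this kind for a related class.

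To verify the claim, take a smooth $\psi:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[\delta,\infty)$, and satisfies $|t\psi'(t)|\le\delta$. A slowly varying cutoff in $\log t$ has these properties. Summing over the finitely many distinct queries of agent $i$, put
$$\phi_i(x):=\sum_k\psi(\|x-x_i^k\|)\,\langle u_i^k-u_i^\star,x-x_i^k\rangle,\qquad\alpha f_i(x):=\tfrac12\|x\|^2-\langle u_i^\star,x\rangle-\phi_i(x).$$
For small $\delta$, the summands have disjoint supports that avoid $x^\star$. On the $k$th support,
$$\|\nabla\phi_i(x)\|\le(1+\delta)\|u_i^k-u_i^\star\|\le\rho\|x-x^\star\|.$$
Since $x-\alpha\nabla f_i(x)=u_i^\star+\nabla\phi_i(x)$, the function $f_i$ reproduces the answers and satisfies (3). Finally $\nabla f(x^\star)=0$, so (3) gives $\langle\nabla f(x),x-x^\star\rangle>0$ for $x\ne x^\star$. Thus $x^\star$ is the optimizer.

**Network.** Given an integer $H\ge1$, let $J$ be the random variable on $\{0,\dots,H\}$ with $\mathbb P(J\ge j)=s^{2j}$.

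**Lemma 4.** *For every $M\ge1$ there is a nonnegative doubly stochastic gossip matrix with spectral gap at most $\sigma$, and there are depths $j_1(i),\dots,j_M(i)$ for each agent, such that:*

1. *the depths of a uniformly random agent are independent copies of $J$;*
2. *if $i'$ reaches $i$ along at most $m\ell$ links, then $j_c(i')\ge j_c(i)-\ell$ for all $c$.*

*Proof.* Let $P$ be the winning-streak chain (Levin and Peres, 2017) on $\{0,\dots,mH\}$. It moves from $a$ to $S(a):=\min(a+1,mH)$ with probability $\sigma^2$, and to $0$ otherwise. Its stationary law $\pi$ has tails $\sigma^{2a}$. For any function $g$, conditioning on which move occurs gives
$$\operatorname{Var}_\pi g\ge\sigma^2\operatorname{Var}_\pi(g\circ S)=\sigma^{-2}\operatorname{Var}_\pi(Pg).$$

Since $\pi$ is rational, we can split some number $n_0$ of agents into groups of sizes $n_0\pi_a$. For $i$ in group $a$ and $i'$ in group $a'$, set $(W_0)_{ii'}=P(a',a)/(n_0\pi_a)$. This matrix is doubly stochastic. Its transpose averages within groups and then applies $P$, so its spectral gap is at most $\sigma$. Each link raises the group index by at most one.

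Now take $W=W_0^{\otimes M}$, whose spectral gap is also at most $\sigma$. Let $j_c(i)=\lfloor a/m\rfloor$, where $a$ is the group of the $c$th coordinate of $i$. ∎

**Episodes.** Divide the iterations into episodes of length $T\ge2$, where $\rho^{2T}\le\frac14$. Within an episode, number the iterations $t=0,\dots,T-1$, and put $N_0=1$ and $N_{t+1}=N_t+\ell_t$.

A *strategy* consists of a function $b$ on $\{0,\dots,H\}$ with $\mathbb Eb(J)=0$ and a rule for choosing *decoys* $\omega_t$, $t\le T-2$. The decoys come from a fixed finite set, and $\omega_t$ is chosen before the answers of iteration $t$. Define the gain, cost, and score by
$$\Gamma_t:=\omega_t^2\,\mathbb P(J\ge N_{t+1}),\qquad C_t:=\mathbb E\big[(\omega_t-b(J))^2;\,J\ge N_t\big],\qquad Y:=\sum_{t=0}^{T-2}\rho^{-2(t+1)}(\Gamma_t-C_t).$$
The expectations here are over $J$ alone. Also put $\Gamma_{-1}=C_{T-1}=0$ and
$$B:=1+\frac{4\,\mathbb Eb(J)^2+1}{\lambda^2}.$$

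**Lemma 5.** *For every strategy there are $\epsilon>0$ and a network from Lemma 4 with the following property. For each multiple $K$ of $T$, some resisting oracle with the norm bounds of Theorem 2 forces every span algorithm to satisfy*
$$\min_i\|x_i^K-x^\star\|^2\ge\tfrac14\rho^{2K}\exp\Big(\epsilon\sum_{e=1}^{K/T}(Y_e-B)\Big),$$
*where $Y_e$ is the score of episode $e$.*

*Proof.* We take $\epsilon$ small. Constants in $O(\cdot)$ depend only on $\rho$, $T$, $H$, $b$, and the set of decoys.

*The instance.* Call an agent *typical* if, for each $j$, the fraction of its $M$ depths equal to $j$ is within $\epsilon^2$ of $\mathbb P(J=j)$. By the law of large numbers, we can choose $M$ so that at most a fraction $\epsilon^2$ of the agents are atypical.

We work in $L^2[0,1]^{1+M}$, whose components we call channels $0,\dots,M$. For an interval $I$, let $\zeta I$ be its indicator in channel $0$. Let $\xi_cI$ be $\sqrt{2\epsilon/M}$ times its indicator in channel $c$. Only finitely many endpoints can occur in $K$ iterations, because $\Gamma_t$ and $C_t$ take finitely many values. The construction therefore lies in a finite-dimensional space of step functions, which we identify with $\mathbb R^d$.

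Atypical agents receive $f_i(x)=\|x\|^2/(2\alpha)$. This function satisfies (3), and $u_i^\star$ and all its answers are zero. For typical agents, set
$$u_i^\star:=\zeta[0,1]+\sum_{c=1}^Mb(j_c(i))\,\xi_c[0,1].$$
This vector has norm at most $2$ for small $\epsilon$. Let $x^\star$ be the average of all the $u_i^\star$. The norm bounds of Theorem 2 follow. Since $\mathbb Eb(J)=0$, we also have $\|x^\star-\zeta[0,1]\|\le2\epsilon^2$. This difference is constant in each channel, so

$$\text{the restriction of }x^\star-\zeta[0,1]\text{ to }[0,h]\text{ has norm at most }2\epsilon^2\sqrt h.\tag{11}$$

*The answers.* Each episode starts with a level $h>0$ such that all earlier answers vanish on $[0,h]$ in every channel. Initially $h=1$. Put $h':=2\rho^{2T}h\le h/2$ and $R_{-1}:=h$, and define

$$R_t:=\rho^2(R_{t-1}+\epsilon h\Gamma_{t-1})-\epsilon h\big(C_t+\rho^{2T}(4\,\mathbb Eb(J)^2+1)\big).\tag{12}$$

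The oracle knows $R_t$ at iteration $t$. We have $R_t=\rho^{2(t+1)}h(1+O(\epsilon))$. For small $\epsilon$, the numbers $R_t$ and $\Delta_t:=R_{t-1}-R_t$ are therefore bounded below by a positive constant times $h$, and $R_{T-1}\le h'$.

A new query by a typical agent $i$ at iteration $t$ receives the answer

$$u_i^t:=u_i^\star-\zeta[0,R_t]-\sum_cb(j_c(i))\,\xi_c[0,h']+\sum_{c:\,j_c(i)\ge N_t}\big(\omega_t-b(j_c(i))\big)\,\xi_c[\tfrac h2,h].\tag{13}$$

The last sum is omitted when $t=T-1$. A repeated query receives its earlier answer, which adds nothing to any span. All answers vanish on $[0,R_{T-1}]$, so we take $R_{T-1}$ as the next level.

The three terms added to $u_i^\star$ in (13) are orthogonal. Typicality and (12) give

$$\begin{aligned}\|u_i^t-u_i^\star\|^2&=R_t+\epsilon h\big(C_t+4\rho^{2T}\mathbb Eb(J)^2\big)+O(\epsilon^2h)\\&=\rho^2(R_{t-1}+\epsilon h\Gamma_{t-1})-\epsilon h\rho^{2T}+O(\epsilon^2h).\end{aligned}\tag{14}$$

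*The error of a query.* We claim that every typical agent satisfies

$$\|x_i^t-x^\star\|^2\ge R_{t-1}+\epsilon h\Gamma_{t-1}-O(\epsilon^2h).\tag{15}$$

For $t=0$, the query vanishes on $[0,h]$, and (15) follows from (11). For $t\ge1$, let
$$D:=\{c:j_c(i)\ge N_t\},\qquad\xi:=\sum_{c\in D}\xi_c[\tfrac h2,h].$$
By typicality, $\|\xi\|^2=O(\epsilon h)$ and $\omega_{t-1}^2\|\xi\|^2=\epsilon h\Gamma_{t-1}+O(\epsilon^2h)$.

Suppose that an answer (13), given to agent $i'$ at iteration $l<t$ of this episode, is available to $i$. By Lemma 4, $j_c(i')\ge j_c(i)-(N_t-N_l)\ge N_l$ for every $c\in D$. Hence $\langle u_{i'}^l,\xi\rangle=\omega_l\|\xi\|^2$. With $\omega_{-1}:=0$, define
$$w:=\zeta[0,R_{t-1}]+\omega_{t-1}\Big(\|\xi\|^2\sum_{l'=0}^{t-1}\frac{\omega_{l'}-\omega_{l'-1}}{\Delta_{l'}}\,\zeta[R_{l'},R_{l'-1}]-\xi\Big).$$
Channel $0$ of $u_{i'}^l$ is the indicator of $[R_l,1]$. The sum therefore telescopes, and
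$$\langle u_{i'}^l,w\rangle=\omega_{t-1}\big(\omega_l\|\xi\|^2-\omega_l\|\xi\|^2\big)=0.$$
Since $w$ is supported on $[0,h]$, it is also orthogonal to the answers of earlier episodes. Thus $\langle x_i^t,w\rangle=0$.

Writing $\Sigma:=R_{t-1}+\omega_{t-1}^2\|\xi\|^2$, direct computation gives
$$\langle\zeta[0,1],w\rangle=\Sigma,\qquad\|w\|^2=\Sigma+O(\epsilon^2h).$$
By the Cauchy–Schwarz inequality and (11), $\|x_i^t-x^\star\|\ge\Sigma/\|w\|-2\epsilon^2\sqrt h$. Squaring proves (15).

For small $\epsilon$, (14) and (15) imply (10). The oracle is therefore valid.

*Growth of the level.* Unrolling (12) gives
$$R_{T-1}\ge\rho^{2T}h\big(1+\epsilon(Y-B+1)\big)\ge\rho^{2T}h\,e^{\epsilon(Y-B)},$$
where the last step holds for small $\epsilon$ because $Y$ is bounded. After $K/T$ episodes, every $x_i^K$ vanishes on $[0,h]$ for the current level $h$. Then (11) gives $\|x_i^K-x^\star\|\ge\frac12\sqrt h$, which completes the proof. ∎

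It now suffices to find strategies for which the average of $Y_e-B$ over the episodes is at least $1$. Lemma 5 then gives (5) with $r=\rho e^{\epsilon/(2T)}$. Let $\Lambda:=\sum_{t<T}\ell_t$ be the total for an episode.

**Geometric strategy.** Fix $\chi\in(s,\nu(s))$ and put $\theta:=\chi/s>1$. Let $J_\infty$ have tails $s^{2j}$ for all $j\ge0$, so that we may take $J=\min(J_\infty,H)$. Then
$$E_1:=\mathbb E\theta^{J_\infty}=\frac{1-s^2}{1-s\chi},\qquad E_2:=\mathbb E\theta^{2J_\infty}=\frac{1-s^2}{1-\chi^2}.$$
Since $\chi<\nu(s)$, (4) gives $1-\chi^2>\lambda(1-s\chi)$. Hence $g:=2(E_1/\lambda-E_2)>0$.

Take $b(j)=\theta^j$ for $1\le j\le H$, and choose $b(0)$ to make the mean zero. Take $\omega_t=\theta^{N_t}/\lambda$ if $N_t\le H$, and $\omega_t=0$ otherwise. Then $\mathbb Eb(J)^2\le E_2+E_1^2/(1-s^2)$, so $B$ is bounded independently of $T$ and $H$.

We first compute the score without truncation, that is, with $H=\infty$. The geometric law is memoryless, so
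$$\Gamma_t=\lambda^{-2}\chi^{2N_t}s^{2\ell_t},\qquad C_t=\chi^{2N_t}\big(\lambda^{-2}-2E_1/\lambda+E_2\big).$$
Comparing geometric sums and using $s<\chi$ gives $1-s^{2\ell}\le E_2(1-\chi^{2\ell})$ for every integer $\ell\ge0$. With $a_t:=\rho^{-2t}\chi^{2N_t}$, it follows that
$$\begin{aligned}\rho^{-2t}(\Gamma_t-C_t)&\ge\Big(\frac{2E_1}\lambda-E_2\Big)a_t-\frac{E_2}{\lambda^2}(a_t-\rho^2a_{t+1})\\&=g\,a_t-\frac{\rho^2E_2}{\lambda^2}(a_t-a_{t+1}).\end{aligned}$$
Summing over $t$ and using $a_0<1$, we obtain
$$Y\ge g\rho^{-2}a_{T-2}-E_2/\lambda^2\ge g\rho^2\chi^2\cdot\rho^{-2T}\chi^{2\Lambda}-E_2/\lambda^2.$$

Truncation changes $\Gamma_t$ only when $N_{t+1}>H$, and then lowers it by at most $\chi^{2H}/\lambda^2$. It can increase $C_t$ only on the event $J_\infty>H$. That event has probability at most $s^{2H}$, and on it the truncated integrand is at most $\theta^{2H}/\lambda^2$. So $\Gamma_t-C_t$ falls by at most $2\chi^{2H}/\lambda^2$. Choosing $H$ large after $T$, we obtain, for every schedule,

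$$Y-B\ge g'\rho^{-2T}\chi^{2\Lambda}-B',\tag{16}$$

where $g',B'>0$ do not depend on $T$.

**Case (a).** Since $\bar m<\underline m$, we can choose $\chi$ with $\chi^{\bar m}>\rho$. The average of $\Lambda$ over the episodes is at most $\bar mT$. By Jensen's inequality, the average of the right side of (16) is at least $g'(\chi^{\bar m}/\rho)^{2T}-B'$. This exceeds $1$ for large $T$.

**Case (b).** Here $\mathbb E\ell_k<p(s)=\lambda^2/(1-\nu(s)^2)$. For $\chi$ close to $\nu(s)$, Bernoulli's inequality gives
$$\mathbb E\chi^{2\ell_k}\ge1-(1-\chi^2)\,\mathbb E\ell_k>\rho^2.$$
The right side of (16) has mean $g'(\mathbb E\chi^{2\ell_k}/\rho^2)^T-B'$, which exceeds $2$ for large $T$. These quantities are bounded and i.i.d. across episodes, so the law of large numbers gives the claim.

**Case (c).** Choose $T$ so large that also $\bar mT/(T-1)<1$. Take $H=T$ and $b(j)=1$ for $j\ge1$, with $b(0)$ making the mean zero. The oracle knows the schedule, so it can set $\omega_t=\Omega\ge1$ when $\ell_t=0$, and $\omega_t=0$ otherwise. If $\ell_t=0$, then
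$$\Gamma_t-C_t=(2\Omega-1)\,\mathbb P(J\ge N_t)\ge0.$$
Otherwise $\Gamma_t-C_t\ge-1$. Thus $Y\ge-T\rho^{-2T}$ in every episode.

A fraction at least $1-\bar mT/(T-1)$ of the episodes have $\Lambda\le T-2$. Each of them contains an index $t\le T-2$ with $\ell_t=0$ and $N_t\le T$, so its score is at least $(2\Omega-1)\sigma^{2T}-T\rho^{-2T}$. Since $B$ does not depend on $\Omega$, the average of $Y_e-B$ exceeds $1$ for large $\Omega$. ∎
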